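# A Short Proof of the Bounds for Learning Lossless Source Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** How small a redundancy can a source coder guarantee after $m$ training samples, if training is allowed to fail with probability $P_e$? For binary IID sources Høst-Madsen showed that the answer is about $z^2/(2m)$ nats, where $z=Q^{-1}(P_e/2)$, and that the best add-$\alpha$ estimator has $\alpha$ within $1$ of $z^2/6$. This paper gives a short, self-contained proof of that theorem. Achievability rests on one inequality: additive smoothing allows the two arguments of binary relative entropy to be exchanged at no cost. The inequality holds for all source parameters, so no division into asymptotic regimes is needed. The proof also extends the converse to all estimators and bounds the gap between converse and achievability explicitly.

## I. Introduction

A learned coder estimates a source distribution from training data and then codes new data with the estimate held fixed. Høst-Madsen [1] asked how much training such a coder needs to outperform a universal coder. For a binary IID source with parameter $p$ and estimate $\hat p$, the redundancy per symbol is the relative entropy $D(p\|\hat p)$, so this is a question about estimation in relative entropy.

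The average of $D(p\|\hat p)$ over the training data is well understood through the work of Krichevskiy [2] and of Braess and Sauer [3]. Guarantees that hold except with probability $P_e$ have been studied for general alphabets in [4]–[6]. In particular, Mourtada [5] showed that an additive estimator tuned to $P_e$ is optimal up to a universal constant factor. The main theorem of [1] is restricted to binary sources but is much more precise: it identifies the leading constant as $P_e\to0$ and places the best smoothing parameter in an interval of length two.

The only earlier proof of that theorem known to us is the one in [1]. It treats a Gaussian, a Poisson and a sub-Poisson regime separately. In the Poisson regime it inverts tail bounds using two branches of the Lambert $W$-function, and it analyzes the result by implicit differentiation and computer algebra.

We keep two ideas from [1]. The first is to convert a tail bound, which controls $D(\cdot\|p)$, into a bound on $D(p\|\cdot)$. The second is to use monotonicity in $\alpha$. Our contribution is Lemma 2, which does the conversion for all $p$ and $m$ at once and so replaces the three regimes.

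The other ingredients are known. The tail bound is due to Alfers and Dinges [7] and to Serov and Zubkov [8], and we include a proof; [1] uses its Poisson version by Short [9]. The quadratic substitution in Lemma 2 is the classical skewness correction to the normal approximation, found for instance in Bernstein [10]. Closed-form binomial quantile bounds are given in [9], [11]. The converse uses the standard reduction from estimation to testing many hypotheses [12, Ch. 2]. Apart from calculus, the proof of the theorem assumes only Pinsker's inequality $D(p\|\hat p)\ge2(p-\hat p)^2$ and the central limit theorem.

## II. IID Case

Let $p=P(X=1)$ and $q=1-p$, and let $K$ be the number of ones among the $m$ training samples. We measure redundancy in nats; division by $\ln2$ gives the formulas of [1]. Let $Q$ be the standard Gaussian tail function, fix $0<P_e<1$, and put
$$
z=Q^{-1}(P_e/2),\qquad \bar\alpha=\frac{z^2}{6},\qquad I=[\bar\alpha-1,\bar\alpha+1].
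$$
For a given estimator $\hat p$, define
$$
E(m,a)=\sup_pP\big(D(p\|\hat p)>a\big),\qquad a(m,P_e)=\inf\{a:E(m,a)\le P_e\}.
$$
For achievability we use the additive estimator
$$
\hat p=\frac{K+\alpha}{m+2\alpha},\qquad\alpha>0.\tag{1}
$$

Call an integer $k$ *central* for $p$ if both $P(K\le k)$ and $P(K\ge k)$ exceed $P_e/2$. Then $K$ is central with probability at least $1-P_e$, so the estimator (1) satisfies
$$
a(m,P_e)\le a_\alpha(m,P_e):=\sup_p\ \max_{k\text{ central}}D\Big(p\,\Big\|\,\frac{k+\alpha}{m+2\alpha}\Big).\tag{2}
$$
The right side is the quantile expression by which [1, eq. (10)] evaluates $a(m,P_e)$. That expression also allows $P_e$ to be divided unevenly between the two tails. But exchanging the symbols $0$ and $1$ exchanges the tails, so after the supremum over $p$ only the smaller share matters. The even division is therefore best, and it is the one with which [1] optimizes $\alpha$. Accordingly, an *optimum* $\alpha$ is a minimizer of
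$$
B(\alpha)=\limsup_{m\to\infty}\,m\,a_\alpha(m,P_e).
$$
The two sides of (2) are identified in [1]. We use only the inequality, proving the converse for the smaller side and achievability for the larger.

The first lemma locates the central counts. Its proof is the sign-change argument of [8], with the monotonicity step read off from Taylor's formula.

**Lemma 1.** *Let $0<p<1$ and let $k$ be central for $p$. Then there is an $x\in(0,1)$ with $|k-mx|\le1$ and $mD(x\|p)\le z^2/2$.*

*Proof.* Fix an integer $0<j<m$, put $x=j/m$, and let $p$ vary over $(0,1)$. We first show that
$$
P(K>j)\le Q(r),\qquad r=\operatorname{sign}(x-p)\sqrt{2mD(x\|p)}.\tag{3}
$$
With $p_t=(1-t)p+tx$, Taylor's formula for $D(\cdot\|p)$ at $p$ gives
$$
r=\frac{x-p}{p}\,w,\qquad w=\left(2m\int_0^1\frac{p}{p_t}\cdot\frac{p}{1-p_t}\,(1-t)\,dt\right)^{1/2}.
$$
Both fractions under the integral increase with $p$, and hence so does $w$. From $rr'=m(p-x)/(pq)$ we get $r'=-m/(qw)$. Also, $e^{-r^2/2}$ is a constant multiple of $p^jq^{m-j}$, and $\frac{d}{dp}P(K>j)=m\binom{m-1}{j}p^jq^{m-j-1}$. Thus, for positive constants $c_1,c_2$,
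$$
\frac{d}{dp}\big[Q(r)-P(K>j)\big]=p^jq^{m-j-1}\Big(\frac{c_1}{w}-c_2\Big).
$$
This derivative can change sign only from positive to negative. The bracket tends to $0$ at both ends of $(0,1)$, so it is nonnegative, which is (3).

Now let $k$ be central. If $|k-mp|\le1$, take $x=p$. If $k>mp+1$, take $j=k-1$ and $x=j/m$. Then $Q(z)<P(K>j)\le Q(r)$, so $0<r<z$. The case $k<mp-1$ follows by exchanging the two symbols. ∎

The second lemma reverses the relative entropy.

**Lemma 2.** *Let $0<p\le\frac12$, $0\le x\le1$, and $D(x\|p)\le3\beta$. Then*
$$
D\Big(p\,\Big\|\,\frac{x+\beta}{1+2\beta}\Big)\le3\beta\qquad\text{and}\qquad x+\beta\ge\frac p4 .
$$

*Proof.* Put $\sigma=\sqrt{pq}$, $c=(q-p)/3$, and
$$
\xi(s)=p+\sigma s+\tfrac12cs^2 .
$$
Either $c=0$, or the minimum $p-pq/(2c)$ of $\xi$ is negative because $2c<q$. So $\xi$ maps some interval around $0$ onto $[0,1]$, with $\xi'=\sigma+cs>0$ throughout. On this interval, expanding both sides shows that
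$$
(\xi')^3-\sigma\,\xi(1-\xi)=c^2s^2\big(\xi'+\tfrac\sigma2\big)+\sigma(\xi-p)^2\ge0 .
$$
For $\theta=\ln\frac{\xi q}{(1-\xi)p}$, this gives
$$
\theta'=\frac{\xi'}{\xi(1-\xi)}\ge\frac{\sigma}{(\xi')^2}=\Big(\frac{s}{\xi'}\Big)'.
$$
Hence $\theta-s/\xi'$ is nondecreasing, and it vanishes at $s=0$. The derivative of $D(\xi\|p)-s^2/2$ is $\xi'\,(\theta-s/\xi')$, so this function has its minimum, zero, at $s=0$. Choosing $s$ in the interval with $\xi(s)=x$, we obtain $s^2/2\le D(x\|p)$, and therefore
$$
s^2/6\le\beta .
$$

Now let $g(u)=1+u+u^2/3$. For all real $u$,
$$
g(u)\ge\tfrac14,\qquad \ln g(u)\ge u-\tfrac16u^2 .\tag{4}
$$
The second inequality holds because the difference of its two sides vanishes at $0$ and has derivative $u^3/(9g(u))$. With $u=s\sqrt{q/p}$ and $v=-s\sqrt{p/q}$, the definition of $\xi$ gives
$$
x+\frac{s^2}6=p\,g(u),\qquad 1-x+\frac{s^2}6=q\,g(v).
$$
In particular $x+\beta\ge p/4$. Since $pu+qv=0$ and $pu^2+qv^2=s^2$, (4) yields
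$$
D\Big(p\,\Big\|\,\frac{x+\beta}{1+2\beta}\Big)\le\ln(1+2\beta)-p\ln g(u)-q\ln g(v)\le2\beta+\frac{s^2}{6}\le3\beta .\qquad∎
$$

We can now prove [1, Theorem 1], with the converse extended to all estimators and with an explicit bound on $b(P_e)$.

**Theorem 3.** *For every $0<P_e<1$ and every sequence of estimators,*
$$
a(m,P_e)\ge\frac{z^2}{2m}+o\Big(\frac1m\Big).\tag{5}
$$
*If $P_e$ is small enough that $z^2>6$ (for example, $P_e\le0.01$), the estimator (1) has an optimum $\alpha$ with*
$$
\frac{z^2}6-1\le\alpha\le\frac{z^2}6+1 .\tag{6}
$$
*With error probability at most $P_e$, this $\alpha$ achieves the redundancy*
$$
b(P_e)\frac{z^2}{2m}+o\Big(\frac1m\Big),\qquad\text{where}\quad 1\le b(P_e)\le1+\frac{8}{z^2}\cdot\frac{z^2+6}{z^2-6}.\tag{7}
$$
*In particular, $b(P_e)\to1$ as $P_e\to0$.*

*Proof.*

*Converse:* Suppose $\liminf_m m\,a(m,P_e)<t^2/2$ with $t>0$. We must show that $t\ge z$. Fix $N$, and for $i=0,\dots,N$ let $P_i$ be the law of the training sequence $\omega$ under the parameter $p_i=\frac12+it/\sqrt m$. The events
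$$
A_i=\Big\{|\hat p-p_i|<\frac{t}{2\sqrt m}\Big\}
$$
are disjoint. By Pinsker's inequality, there are infinitely many $m$ for which $P_i(A_i)\ge1-P_e$ for all $i$. For these $m$,
$$
(N+1)(1-P_e)\le\sum_\omega\max_iP_i(\omega)\le1+\sum_{i=1}^N\sum_\omega\big(P_i(\omega)-P_{i-1}(\omega)\big)^+ .
$$
The ratio $P_i/P_{i-1}$ is an increasing function of $K$, so the inner sum equals $\max_\kappa[P_i(K>\kappa)-P_{i-1}(K>\kappa)]$. By the central limit theorem, the distribution function of $(2K-m)/\sqrt m$ under $P_i$ converges uniformly to that of $\mathcal N(2it,1)$. The inner sum therefore tends to
$$
\max_u\,[Q(u-t)-Q(u+t)]=1-2Q(t).
$$
Thus $(N+1)(1-P_e)\le1+N(1-2Q(t))$. Letting $N\to\infty$ gives $Q(t)\le P_e/2$, that is, $t\ge z$. This proves (5). Together with (2) it shows that
$$
B(\alpha)\ge z^2/2\qquad\text{for all }\alpha>0.\tag{8}
$$

*Achievability:* By symmetry, and by continuity at $p=0$, the supremum in (2) may be taken over $0<p\le\frac12$. Fix such a $p$ and a central $k$, and write
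$$
\rho(\alpha)=mD\Big(p\,\Big\|\,\frac{k+\alpha}{m+2\alpha}\Big).
$$
All $O$-terms below are uniform in $p$, $k$ and $\alpha\in I$.

Take $x$ from Lemma 1, and put $\beta=\bar\alpha/m$ and $y=(x+\beta)/(1+2\beta)$. Since $3\beta=z^2/(2m)$, Lemma 2 applies and gives $mD(p\|y)\le z^2/2$. By Pinsker's inequality, both $x$ and $y$ equal $p+O(m^{-1/2})$.

We absorb the difference between $k$ and $mx$ into the smoothing parameter. Let
$$
\alpha^*=\bar\alpha+mx-k\in I,\qquad\text{so that}\qquad k+\alpha^*=m(x+\beta)\ge\frac{mp}4 .\tag{9}
$$
The estimate at $\alpha^*$ is $y\,\frac{m+2\bar\alpha}{m+2\alpha^*}$, whose logarithm differs from $\ln y$ by $O(1/m)$. For $u$ between this estimate and $y$, the derivative of $D(p\|u)$ with respect to $\ln u$ is $(u-p)/(1-u)=O(m^{-1/2})$. Hence
$$
\rho(\alpha^*)\le\frac{z^2}2+O(m^{-1/2}).\tag{10}
$$

The value $\alpha^*$ depends on $p$ and $k$, but $\rho$ varies little over $I$. Indeed, $m-k=mq+O(\sqrt m)$, so for $\alpha\in I$,
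$$
\rho'(\alpha)=\frac{2m}{m+2\alpha}-\frac{mq}{m-k+\alpha}-\frac{mp}{k+\alpha}=1-\frac{mp}{k+\alpha}+O(m^{-1/2}).
$$
By (9),
$$
0\le\frac{mp}{k+\alpha}\le4\,\frac{k+\alpha^*}{k+\alpha}\le4\,\frac{\bar\alpha+1}{\alpha}\le4\,\frac{z^2+6}{z^2-6}=:M .\tag{11}
$$
So $|\rho'|\le M$ on $I$ for large $m$. Combine this with (10), take the supremum over $p$ and $k$, and let $m\to\infty$. It follows that $B$ is finite and $M$-Lipschitz on $I$, and that
$$
B(\bar\alpha)\le\frac{z^2}2+M .\tag{12}
$$

*Optimum $\alpha$:* Given $\alpha>0$, let $\alpha'$ be the nearest point of $I$. Whatever $p$ and $k$ are, $\alpha'$ lies between $\alpha$ and $\alpha^*$. The estimate (1) is monotone in $\alpha$ and $D(p\|\cdot)$ is convex, so
$$
\rho(\alpha')\le\max\{\rho(\alpha),\rho(\alpha^*)\}.
$$
By (10) and (8),
$$
B(\alpha')\le\max\{B(\alpha),z^2/2\}=B(\alpha).
$$
The continuous function $B$ attains its minimum over $I$, and this is therefore its minimum over all $\alpha>0$. This proves (6). Write the minimum as $b(P_e)z^2/2$. Then (7) follows from (2), (8) and (12). ∎

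The condition $z^2>6$ says that every point of $I$ is positive. The location (6) remains valid without it. In that case the last step of the proof reduces the search to $(0,\bar\alpha+1]$, where $B$ is continuous by the bound $4(\bar\alpha+1)/\alpha$ in (11). The minimum is attained because $k=0$ is central for $p=1/(2m)$, which forces $B(\alpha)\to\infty$ as $\alpha\to0$.

The proof explains both parts of (6). The center $z^2/6$ is one third of the divergence level $z^2/2$, as Lemma 2 prescribes. The margin $\pm1$ is the single count lost in Lemma 1.

Lemma 2 also gives a bound for finite $m$. For any $a>0$, the Chernoff bound states that $P(D(K/m\|p)>a)\le2e^{-ma}$. Take $\beta=a/3$, that is, $\alpha=ma/3$. Then Lemma 2 and symmetry give
$$
E(m,a)\le2e^{-ma}\qquad\text{for all }m,\tag{13}
$$
the cases $p\in\{0,1\}$ being immediate. A universal coder for sequences of length $l$ has redundancy about $\frac{\ln l}{2l}$. By (13), a learned coder reaches this level with probability at least $1-P_e$ as soon as
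$$
m\ge2\ln\Big(\frac2{P_e}\Big)\frac{l}{\ln l}.
$$

## III. Conclusions

The IID theorem of [1] follows from a binomial tail bound, a reversal inequality for relative entropy, and a testing argument. Because the reversal inequality is not asymptotic, it also gives the large deviations bound (13). The estimator in that bound has $\alpha$ proportional to $m$, as [1] suggested on numerical grounds.

As in [1], the optimum in (6) refers to the quantile expression on the right of (2). For the left side of (2), the theorem shows that the same $\alpha$ is within the factor $b(P_e)=1+O(1/\ln(1/P_e))$ of the best of all estimators; we have not determined the exact minimizer of that side. It would also be useful to have a sharp version of Lemma 2 for larger alphabets.
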